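# Average-Case Convergence of Learning in ART1

Claude

*Autonomous unpublished manuscript*

We study fast-learning ART1, with a small choice parameter and small initial bottom-up traces, on a repeatedly presented list of $e^{RM}$ random patterns, each having $M$ independent bits of mean $p$. For every vigilance $\rho\in(0,1)$ that is not a power of $p$, we give explicit rates $0<R_1<R_2$ such that the following holds with probability tending to one. If $R<R_1$, almost all patterns are learned in one list presentation. If $R_1<R<R_2$, the fraction still unlearned after $t$ presentations tends to $(\kappa/(\kappa+1))^t$, where $\kappa=\lceil\log\rho/\log p\rceil$, and the whole list needs $\Theta(M)$ presentations, the order of the worst case.

## 1 Introduction

The ART1 network of Carpenter and Grossberg (1987) eventually stabilizes on every list of binary patterns. Georgiopoulos, Heileman, and Huang (1990) showed that, under fast learning and for small values of the parameter $L$, a pattern with $l$ ones is learned within $l$ list presentations. A list of $M$-bit patterns therefore needs at most $M-1$. Their example of equality is a nested list, presented in decreasing order at vigilance one.

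Later work refined the worst-case analysis. For small $L$, the number of distinct pattern sizes bounds the number of presentations (Georgiopoulos et al. 1991). The conjecture that $N$ nodes learn $N$ patterns in $N$ presentations fails for certain large $L$ (Georgiopoulos et al. 1992). Bounds for Fuzzy ART appear in Carpenter et al. (1991), Huang et al. (1995), and Georgiopoulos et al. (1999).

These results do not say how long learning typically takes. Convergence in few presentations is regarded as a main advantage of ART networks (Brito da Silva et al. 2019), and one might expect slow learning to require a specially designed list. We know of no earlier rigorous average-case analysis of the number of presentations that ART1 needs.

We show that random lists already require a number of presentations linear in $M$. Let the list contain $e^{RM}$ patterns with independent bits of mean $p$. Assume the small-$L$ setting of the 1990 theorem, small initial traces, and a vigilance $\rho\in(0,1)$ that is not a power of $p$. At an explicit rate $R_1$, the limiting fraction of patterns learned in the first presentation drops from $1$ to $1/(\kappa+1)$. Between $R_1$ and a second explicit rate $R_2$ we obtain three further results.

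- The limiting fraction learned after $t$ presentations is exactly $1-(\kappa/(\kappa+1))^t$.
- For $C\sqrt{M\log M}\le l-pM\le cM$, almost every size-$l$ pattern needs $\Theta((l-pM)^2/M)$ presentations.
- The list needs $\Theta(M)$ presentations.

The results hold both for a fixed cyclic order and for random reshuffling. Section 2 gives the model and two examples. Section 3 contains the lemmas, the theorem, and the proofs. Section 4 discusses what remains open.

## 2 Model — Preliminaries

We identify a binary vector with the set of its ones, and call the cardinality $|X|$ of this set its *size*. We make five assumptions, of which the first four are those of Georgiopoulos et al. (1990).

**A1:** Learning is fast, and the other hypotheses of Carpenter and Grossberg (1987, section 18) are in force.

**A2:** $L-1\le 1/|X|$ for every presented pattern $X$.

**A3:** Patterns of size $0$ or $M$, if any are drawn, are skipped and counted as learned.

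**A4:** The supply of uncommitted nodes is never exhausted.

**A5:** The initial bottom-up traces are smaller than $\rho L/(L-1+M)$.

We say that $X$ *accepts* a template $V$ if $|X\cap V|\ge\rho|X|$. If also $V\subseteq X$, we say that $V$ *holds* $X$. By A5, every learned template that $X$ accepts precedes the uncommitted nodes in the search. Under A1–A3, learned subset templates are searched first, in decreasing order of size (Carpenter and Grossberg 1987, Theorem 7). A trial of $X$ therefore proceeds as follows, with ties broken by a fixed rule.

1. If some learned template holds $X$, then $X$ has direct access to the largest one, and nothing changes. Otherwise $X$ is called *active*.
2. If an active $X$ accepts some learned templates, the one with the largest *choice value* $|X\cap V|/(L-1+|V|)$ is replaced by $X\cap V$.
3. If an active $X$ accepts none, it commits a new node with template $X$.

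The *learning time* $\tau(X)$ is the least $t$ such that, in all presentations after the $t$th, $X$ has direct access to one fixed template that exists at the end of presentation $t$ and never changes again. Let $W_t$ be the number of list entries with $\tau>t$.

We use the following consequence of the 1990 theorem: no pattern is active after presentation $M-1$, and so $\tau\le M-1$. Repeated list entries do not affect this. Indeed, if $X$ is active in presentation $t\ge2$, its previous template has been cut below size $\rho|X|$ by a strictly smaller pattern that was active in presentation $t-1$ or $t$. Induction on size gives $|X|\ge t$.

**The random list.** Fix $p,\rho\in(0,1)$ and an integer $\kappa\ge1$ with
$$p^\kappa<\rho<p^{\kappa-1}.$$
The list has $N=\lfloor e^{RM}\rfloor$ entries, where $R>0$ is fixed. All bits are independent and equal one with probability $p$. Each presentation is a permutation of the list. The permutations are arbitrary, provided that they are chosen independently of the patterns.

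Let $H$ be the binary entropy function, with natural logarithms, and put
$$F(x)=H(x)-pH(\rho)-(1-p)H\Big(\frac{x-\rho p}{1-p}\Big),\qquad R_1=F(p^\kappa),\qquad R_2=F(\rho p).$$
Differentiation shows that $F$ decreases strictly on $[\rho p,\rho]$, and $F(\rho)=0$. Since $\rho p<p^\kappa<\rho$, we have $0<R_1<R_2$.

Two examples illustrate the theorem. For $p=1/2$ and $\rho=0.6$ we have $\kappa=1$, $R_1\approx0.020$, and $R_2\approx0.274$. Here $R_1=\log2-H(\rho)$ is the Gilbert–Varshamov rate. Between the two rates, each presentation learns asymptotically half of the remaining patterns. For $p=1/2$ and $\rho=0.3$ we have $\kappa=2$, $R_1\approx0.007$, and $R_2\approx0.117$, and each presentation learns only a third.

The mechanism is as follows. A new node readily collects $\kappa$ patterns and then waits a long time for another pattern $J$ to accept it. Acceptance is a rare event, so the resulting template has size barely above $\rho|J|$. Small patterns accept much more readily than large ones, so $J$ is nearly always smaller than the first $\kappa$ patterns. Those patterns lose their code and must start again.

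**Conventions.** "With high probability" (whp) means with probability tending to one as $M\to\infty$. In the lemmas, the positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on $p$ and $\rho$. The constant $\eta>0$ is sufficiently small in terms of these constants and $R$, and $M$ is sufficiently large.

A collection is *negligible* if it has at most $Ne^{-\varepsilon M}$ elements for a constant $\varepsilon>0$, which may depend on $\eta$. By Markov's inequality, such a bound on the expected number implies that the collection is negligible whp.

A size $l$ is *typical* if $|l-pM|\le\eta M$, and a pattern is typical if its size is. Let $l_-$ and $l_+$ be the extreme typical sizes. Write
$$b_l=\binom Ml p^l(1-p)^{M-l},\qquad a_l=b_l+b_{l+1}+\dots+b_{l_+}.$$
For typical $l,m$,
$$b_l\ge e^{-\eta M/2},\qquad b_l\le e^{O(\eta)|m-l|}\,b_m. \tag{2.1}$$
A template size $v$ is *admissible* if $|v-p^\kappa M|\le\eta M$. Let $q(v,l)$ be the probability that a uniformly random size-$l$ vector accepts a given size-$v$ template, and put
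$$w(v,l)=\frac1{b_l\,q(v,l)}.$$
This is the mean waiting time for an accepting size-$l$ pattern in a stream of independent patterns.

## 3 Results

The same patterns return in every presentation, so the templates are not independent of the inputs. We therefore first establish properties that hold simultaneously for all subcollections of the list (Lemmas 1–3). We then apply them to the network (Lemmas 4–6).

**Lemma 1.** *Let $|V|=v$ be admissible, let $l\le m$ be typical, and let $X_l$ denote a uniformly random size-$l$ vector.*

*(a) Both $q(v,l)$ and $\Pr(|V\cap X_l|\ge\rho l_-)$ are $e^{-(R_1+O(\eta))M}$, and $w(v,l)=e^{(R_1+O(\eta))M}$.*

*(b) $w(v,m)\ge c\,e^{c_0(m-l)}w(v,l)$ for a constant $c_0>0$.*

*(c) $\sum_{j=l_-}^{m}b_j\Pr(|V\cap X_j|\ge\rho m)\le C/w(v,m)$.*

*(d) $\Pr(|V\cap X_l|>(\rho p+\sqrt\eta)M)\le e^{-(R_1+c\sqrt\eta)M}$.*

*(e) If $R<R_2$ and $\rho l_-\le|V'|\le(\rho p+\sqrt\eta)M$, then $\Pr(|V'\cap X_l|\ge\rho l_-)\le e^{-(R+R_2)M/2}$.*

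*Proof.* The probability of overlap exactly $s$ is
$$g(v,l,s)=\binom vs\binom{M-v}{l-s}\Big/\binom Ml .$$
By Stirling's formula, $-M^{-1}\log g$ is uniformly approximated by a continuous function of $(v,l,s)/M$. This function equals $F(x)$ at $(x,p,\rho p)$ and is smooth near $(p^\kappa,p,\rho p)$. Continuity at $x=\rho p$ gives (e).

Put $\rho'=(p^\kappa-\rho p)/(1-p)$, so that $0<\rho'<\rho$. As $(v,l,s)/M\to(p^\kappa,p,\rho p)$,
$$\frac{g(v,l,s+1)}{g(v,l,s)}=\frac{(v-s)(l-s)}{(s+1)(M-v-l+s+1)}\to\frac{\rho'(1-\rho)}{\rho(1-\rho')}\in(0,1), \tag{3.1}$$
$$\frac{g(v,l+1,s)}{g(v,l,s)}=\frac{(M-v-l+s)(l+1)}{(l-s+1)(M-l)}\to\frac{1-\rho'}{1-\rho}>1. \tag{3.2}$$
The ratio (3.1) decreases in $s$. Hence the tails in (a), (c), and (d) decay geometrically and are within a constant factor of their first terms. This proves (a) and (d).

Passing from $(l,\lceil\rho l\rceil)$ to $(m,\lceil\rho m\rceil)$ takes $m-l$ steps of type (3.2) and $\rho(m-l)+O(1)$ steps of type (3.1). It lowers $\log g$ by
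$$(m-l)\Big(\rho\log\frac\rho{\rho'}+(1-\rho)\log\frac{1-\rho}{1-\rho'}+O(\eta)\Big)+O(1).$$
The main term in parentheses is positive, so (2.1) gives (b). Finally, (3.2) gives $\Pr(|V\cap X_j|\ge\rho m)\le Ce^{-c(m-j)}q(v,m)$. Summing with (2.1) gives (c). □

The next lemma says that two dense sets contain many accepting pairs. It is related to the counting version of the Frankl–Rödl theorem (Frankl and Rödl 1987; Keevash and Long 2017; Dodos and Karamanlis 2023) and to reverse hypercontractivity (Mossel et al. 2013). We need a form that loses no factor depending on $M$, and prove it by a sequential coupling in the style of Marton (1986). The *density* $\mu$ of a set of vectors of one size is its proportion among all vectors of that size.

**Lemma 2.** *There is a constant $C_1$ with the following property. Let $v$ be admissible, $l$ typical, and $1\le k\le\sqrt\eta M$. Let $A$ and $\Gamma$ be sets of size-$v$ and size-$l$ vectors, each of density at least $e^{-k}$. For independent uniform vectors $V,X$ of these sizes,*
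$$\Pr(V\in A,\ X\in\Gamma,\ X\text{ accepts }V)\ge e^{-C_1k}q(v,l).$$

*Proof.* Let $n_0=\lceil C'k\rceil$, with $C'$ a large constant, and let $s=\lceil\rho l\rceil+n_0$. Fill an urn with $s$, $v-s$, $l-s$, and $M-v-l+s$ balls labeled $11$, $10$, $01$, and $00$, respectively. For small $\eta$ each label has proportion at least $2\gamma$, where $\gamma>0$ depends only on $p,\rho$.

We define two laws $P,Q$ that generate $(V,X)$ one coordinate at a time. In a first phase, generating the pair $(V_i,X_i)$ removes a ball with that label. This phase ends when $n_0$ balls remain or some label has proportion below $\gamma$.

Under $Q$, the balls are drawn uniformly during the first phase. Afterward $V$ and $X$ are completed independently and uniformly, subject to their sizes. In both phases, the conditional marginals $\pi_i,\pi_i'$ of $V_i,X_i$ are those of uniform vectors of sizes $v,l$.

Let $u_i$ be the conditional law of $V_i$ given $V_1,\dots,V_{i-1}$ when $V$ is uniform on $A$. Define $u_i'$ likewise for $\Gamma$. Under $P$, the pair $(V_i,X_i)$ has conditional marginals $u_i,u_i'$. In the second phase we use their product. In the first phase we use a coupling within total variation distance
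$$\delta_i=\|u_i-\pi_i\|_{TV}+\|u_i'-\pi_i'\|_{TV}$$
of the urn's proportions. Such a coupling is obtained by drawing from those proportions and optimally correcting each bit. Under $P$, the vector $V$ is uniform on $A$ and $X$ is uniform on $\Gamma$.

Put $\Delta_i=\mathrm{KL}(u_i\|\pi_i)+\mathrm{KL}(u_i'\|\pi_i')$. The chain rule gives $\sum_iE_P\Delta_i\le2k$, and Pinsker's inequality gives $\delta_i^2\le\Delta_i$. In the first phase, the relative entropy of one step is at most its $\chi^2$ divergence, which is at most $2\delta_i^2/\gamma$. In the second phase it equals $\Delta_i$. Thus
$$\mathrm{KL}(P\|Q)\le4k/\gamma.$$

Consider a first-phase step with $n$ balls remaining. Under $P$, the change in any label's proportion has conditional mean at most $\delta_i/(n-1)$ in absolute value, and conditional variance at most $(n-1)^{-2}$. We have $\sum_{n>n_0}(n-1)^{-2}\le2/n_0$. By Cauchy–Schwarz, the expected total absolute drift is at most $2\sqrt{k/n_0}$. By the Markov and Doob inequalities, the first phase ends early with probability at most
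$$4\Big(\frac4\gamma\sqrt{\frac k{n_0}}+\frac8{\gamma^2n_0}\Big)\le\frac12$$
for large $C'$.

Let $\mathcal E$ be the event that it does not end early and that $(V,X)\in A\times\Gamma$. Then $P(\mathcal E)\ge1/2$. The data processing inequality
$$P(\mathcal E)\log\frac1{Q(\mathcal E)}\le\mathrm{KL}(P\|Q)+\log2$$
gives $Q(\mathcal E)\ge e^{-Ck}$.

Every pair in $\mathcal E$ has overlap at least $s-n_0=\lceil\rho l\rceil$. Its $Q$-probability is at most $4^{n_0}/Z$, where $Z$ is the number of pairs with sizes $v,l$ and overlap exactly $s$. Hence $A\times\Gamma$ contains at least $e^{-Ck}4^{-n_0}Z$ accepting pairs. The required probability is therefore at least $e^{-Ck}4^{-n_0}g(v,l,s)$. By (3.1), $g(v,l,s)\ge e^{-Cn_0}q(v,l)$. □

A *group* is a set of $\kappa$ positions in one presentation. Its *span* is the smallest interval containing them, and its template $V$ is the intersection of their patterns. A group is *typical* if, for $1\le j\le\kappa$, any $j$ of its patterns have an intersection of size within $\eta M$ of $p^jM$.

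When $R>R_1$, divide each presentation into *blocks* of $B=\lceil e^{R_1M/2}\rceil$ positions, leaving fewer than $B$ at the end. A *run* is an interval made of blocks. For a union of blocks $\Omega$, the number of positions is denoted by $|\Omega|$. By Chernoff's bound and (2.1), whp in each of the first $M$ presentations
$$\text{every block has between } b_lB/2 \text{ and } 2b_lB \text{ patterns of each typical size } l. \tag{3.3}$$

A typical pattern $X$ is *$(k,l)$-large* if $a_{|X|}\le e^kb_l$. By (3.3), a block has at most $2e^kb_lB$ such patterns. A *$(k,l)$-family in $\Omega$* is a set of typical groups of $(k,l)$-large patterns, with pairwise disjoint spans, each lying within one block of $\Omega$.

We use two elementary facts.

- *Covering.* A finite family of intervals has a subfamily with the same union that covers no point more than twice.
- *Disjoint occurrence.* Suppose that each of several events is determined by a specified set of independent variables, and that their probabilities sum to at most $\nu$. The probability that $j$ of them with pairwise disjoint sets occur is at most $\nu^j/j!\le(e\nu/j)^j$.

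The next lemma bounds the number of templates that can be accepted too early or avoided for too long. Its second part uses the fingerprint method of Kleitman and Winston (1982). Put $C_2=3\kappa+2$ and $C_3=C_1C_2+7$.

**Lemma 3.** *Let $R_1<R<R_2$. There is a constant $k_0$ such that whp the following holds in each of the first $M$ presentations. Let $l$ be typical, $k\in[k_0,\eta M]$ an integer, and $\Omega$ a union of blocks. A $(k,l)$-family $\mathcal A$ in $\Omega$ has at most $200e^{-k}b_l|\Omega|$ groups if it satisfies either of these conditions.*

*(a) Each group has a typical partner $J$ with $|J|\le l$ and $|V\cap J|\ge\rho l$. The partner lies in a run that starts with the group's block and has length at most $2e^{-C_2k}w(|V|,l)$. The partners occupy distinct positions, outside all groups of $\mathcal A$.*

*(b) There are a set $\mathcal B$ of size-$l$ list entries and an integer function $\sigma$, with $e^{C_3k}w(v,l)\le\sigma(v)\le N$ for admissible $v$, such that the following holds for each group. The $\sigma(|V|)$ positions after its block form a run $I\subseteq\Omega$ containing at least $e^{-k}b_l|I|$ members of $\mathcal B$, and no member of $\mathcal B$ in $I$ accepts $V$.*

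*Proof.* Condition on all pattern sizes, and assume (3.3). The patterns remain independent, and each is uniform given its size. Fix the presentation and $l,k,\Omega,\sigma$, and put $n=b_l|\Omega|$.

Call a group a *candidate* if it consists of large patterns in one block of $\Omega$ and its span contains at most $e^{3k}$ large patterns. The candidates are determined by the sizes. There are at most $2e^kn\,e^{3k(\kappa-1)}\le e^{3\kappa k}n$ of them. Because spans are disjoint, at most $2e^{-2k}n$ groups of $\mathcal A$ are not candidates.

*(a)* By (3.3) and Lemma 1(c), the expected number of pairs consisting of a typical candidate and a possible partner is at most
$$e^{3\kappa k}n\cdot Ce^{-C_2k}=Ce^{-2k}n.$$
The probability that there are at least $e^{-k}n$ disjoint such pairs is at most $\exp(-e^{-k}n)$. Outside this event the required bound holds.

*(b)* For each size-$l$ position $j\in\Omega$, let $\Gamma_j$ initially contain all size-$l$ vectors. Let $\mathcal N(V)$ be the set of size-$l$ vectors that accept $V$. The *gain* of a group with template $V$ and run $I$ is the sum of $\mu(\Gamma_j\cap\mathcal N(V))$ over the size-$l$ positions $j\in I$.

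While some candidate in $\mathcal A$ has gain at least $e^{5k}$, select it and delete $\mathcal N(V)$ from $\Gamma_j$ for all these $j$. Initially $\sum_j\mu(\Gamma_j)\le2n$, so the selected set $\mathcal S$ has at most $2e^{-5k}n$ groups. The final sets $\Gamma_j$ depend only on $\mathcal S$ and its patterns. A member of $\mathcal B$ at position $j\in\Omega$ still belongs to $\Gamma_j$. The number of possible sets $\mathcal S$ is at most
$$\big(e^{1+(3\kappa+5)k}\big)^{2e^{-5k}n}\le\exp(e^{-4k}n).$$

Fix a possible $\mathcal S$ and condition on its patterns. Call $j$ *thin* if $\mu(\Gamma_j)<e^{-3k}$, and *thick* otherwise. We exclude two events.

The first is that at least $20e^{-3k}n$ thin positions $j$ outside $\mathcal S$ carry a pattern belonging to $\Gamma_j$. The expected number of such positions is at most $2e^{-3k}n$. This event therefore has probability at most $\exp(-e^{-3k}n)$.

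For the second, call a candidate disjoint from $\mathcal S$ *bad* if its template has admissible size, its run $I$ lies in $\Omega$ and has at least $e^{-k}b_l|I|/2$ thick positions, and its gain is below $e^{5k}$. Given the size $v$ of its template, the run is fixed and the template is uniform, by symmetry. Suppose the run has that many thick positions. If the size-$v$ templates of gain below $e^{5k}$ had density at least $e^{-C_2k}$, Lemma 2 would show that their average gain is at least
$$\tfrac12e^{-k}b_l|I|\,e^{-C_1C_2k}q(v,l)\ge\tfrac12e^{6k}>e^{5k},$$
a contradiction. Each candidate is therefore bad with probability at most $e^{-C_2k}$, and the expected number of bad candidates is at most $e^{-2k}n$. The second event is that there are at least $e^{-k}n$ disjoint bad candidates. Its probability is at most $\exp(-e^{-k}n)$.

By a union bound, except with probability $2\exp(-e^{-3k}n/2)$, neither event occurs for any $\mathcal S$. Then at most $21e^{-3k}n$ members of $\mathcal B$ occupy thin positions, including those in $\mathcal S$.

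Call a run $I$ *spoiled* if it contains at least $e^{-k}b_l|I|/2$ of these members. By the covering fact, the union of the spoiled runs has length at most $84e^{-2k}|\Omega|$. A group with a spoiled run lies in a block immediately before a block of that union. There are thus at most $168e^{-k}n$ such groups. Every other unselected candidate in $\mathcal A$ is bad. Adding the counts gives $|\mathcal A|\le200e^{-k}n$.

Finally, if $\Omega$ has $j$ blocks, then $e^{-3k}n\ge je^{R_1M/4}$. There are at most $N^j$ such sets $\Omega$, at most $N^{M+1}$ functions $\sigma$, and polynomially many other choices. The total failure probability tends to zero. □

We now turn to the network. The first $\kappa$ active patterns coded by a node are its *founders*. The next, if there is one, is its *closer*. Put $S=\lceil e^{\eta^2M/\kappa}\rceil$. A node is *proper* if its founders form a typical group whose span has at most $S$ positions, and no other node is committed within that span. The spans of proper nodes are disjoint.

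If $R<R_1$, the *members* of a proper node are its founders, and its *final template* is their intersection $V$.

If $R_1<R<R_2$, use Lemma 1(a) to fix a multiple $D$ of $B$ such that
$$D=e^{(R_1+O(\eta))M},\qquad D\ge e^{C_3\eta M}w(v,l)$$
for all admissible $v$ and typical $l$. A proper node is *timely* if its founders lie in one block, this block is followed by a run of length $D$, and a closer $J$ arrives by the end of that run. Its members are its founders and $J$, and its final template is $V\cap J$.

A node is *regular* if it satisfies three conditions:

- It is proper (when $R<R_1$) or timely (when $R_1<R<R_2$).
- It never codes an active atypical pattern.
- No typical nonmember meets its final template in $\rho l_-$ or more components.

The final template of a regular node has size at least $\rho l_-$. It never changes, because members contain it and typical nonmembers do not accept it. Moreover, no template of a regular node ever holds a typical nonmember, since each of its templates contains the final one.

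A pattern is *exceptional* if it is atypical or is ever held by the template of an irregular node. All other patterns are *ordinary*.

**Lemma 4.** *If $R<R_2$ and $R\ne R_1$, then whp the irregular nodes and the exceptional patterns are negligible.*

*Proof.* Only the first $M-1$ presentations change the network, so it suffices to count the nodes committed in each of them. Atypical patterns are negligible by Hoeffding's inequality. Each is active fewer than $M$ times, so the nodes that they commit or change are also negligible.

*Improper nodes.* For each node, consider the window of $S$ positions beginning at its commitment. Discard the node in any of the following cases.

- The window extends beyond the presentation. This removes at most $S$ nodes.
- Some $j\le\kappa$ patterns in the window have an intersection whose size is not within $\eta M$ of $p^jM$. The expected number of such windows is at most $CNS^\kappa e^{-2\eta^2M}$.
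- No other node is committed in the window. This removes at most $N/S+1$ nodes.

All three counts are negligible. For a remaining node, let $Y$ commit the next node. If our node had only $j<\kappa$ founders at that moment, its template would meet $Y$ in at least $(p^{j+1}-\eta)M\ge\rho l_+$ components. Then $Y$ would accept it and could not commit a node. Hence our node is proper.

*The case $R<R_1$.* Count pairs consisting of a typical group of span at most $S$ and another typical pattern meeting $V$ in at least $\rho l_-$ components. By Lemma 1(a), their expected number is at most $NS^\kappa\cdot Ne^{-(R_1-O(\eta))M}$. This is negligible, and so are the irregular nodes.

*The case $R_1<R<R_2$.* At most $NS/B+3D$ proper nodes cross a block boundary or lie too near the end. Consider the other proper nodes that are not timely. Each keeps its template $V$ throughout the run $I$ of length $D$ after its block. Take $k=\lfloor\eta M\rfloor$ and let $\Omega$ consist of all blocks. By (2.1), every typical pattern is $(k,l)$-large for every typical $l$.

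Suppose first that at least $e^{-k}D$ typical patterns commit nodes in $I$. Then for some $l$, at least $e^{-k}b_lD$ of them have size $l$. None accepts $V$. Apply Lemma 3(b), with $\mathcal B$ the size-$l$ patterns that commit nodes in this presentation, and sum over $l$. There are at most $200e^{-k}N$ nodes of this kind.

For the remaining nodes, fewer than $e^{-k}D$ typical patterns commit nodes in $I$. At most $B+e^{-k}D$ such nodes are founded in any run of length at most $D$, since all of them lie in the block of the earliest one or in its run $I$. Their total is at most $(N/D+1)(B+e^{-k}D)$. Thus the nodes that are not timely are negligible.

Now count typical groups of span at most $S$ together with another typical pattern $J$ at most $2D$ positions later. By Lemma 1(d), the expected number with $|V\cap J|>(\rho p+\sqrt\eta)M$ is at most
$$NS^\kappa\cdot2D\,e^{-(R_1+c\sqrt\eta)M}.$$
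Among the others, count those for which $J$ accepts $V$ and a further typical pattern meets $V\cap J$ in at least $\rho l_-$ components. By Lemma 1(a) and (e), their expected number is at most
$$NS^\kappa\cdot2D\,e^{-(R_1-O(\eta))M}\cdot Ne^{-(R+R_2)M/2}.$$
Both expressions are negligible for small $\eta$. This accounts for all irregular nodes.

*Exceptional patterns.* By Lemma 1(e), the probability that some set of size $\lceil\rho l_-\rceil$ is contained in $j$ typical patterns is at most $2^Me^{-j(R_2-R)M/2}$. This tends to zero for a large constant $j$. Every template therefore holds a bounded number of typical patterns. A node has at most $M$ successive templates, so the exceptional patterns are negligible. □

From now on we assume the conclusion of Lemma 4 and, when $R>R_1$, also (3.3) and the conclusion of Lemma 3. The remaining arguments are deterministic. A member of a regular node is *retained* if the final template holds it.

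**Lemma 5.** *(a) An ordinary pattern $X$ is active, and a member of a regular node, in every presentation up to and including the first in which it is retained. That presentation is $\tau(X)$.*

*(b) Suppose a regular node has all its founders and has not yet been closed. A pattern that becomes a founder of another regular node at that time does not accept the template of the first node.*

*Proof.* (a) After an active trial, the resulting template holds $X$. Its node is therefore regular, and $X$ is a member. Only nodes of which $X$ is a member can hold $X$, and each reaches its final template in the presentation in which it is committed. Hence $X$ is inactive at a trial exactly when it was retained in an earlier presentation. From then on exactly one template holds it, and that template never changes.

(b) A first founder accepts no learned template. A later founder chooses a node with choice value $p+O(\eta)$, because its group is typical. If it accepted the waiting template, that template would have choice value at least $\rho p/p^\kappa-O(\eta)$. Since $\rho>p^\kappa$, this is larger, a contradiction. □

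For the next lemma let $R_1<R<R_2$ and fix a presentation. Here "founder" means a founder of a regular node of that presentation. The *strength* of such a node is
$$m=\min\big(\lfloor|V\cap J|/\rho\rfloor,\ l_+\big).$$
A member is retained exactly when its size is at most $m$. In particular, the closer is retained and $m$ is typical.

Fix an integer $G\ge3$ with $c_0G/2\ge C_2+C_3+1$. By (2.1) we may assume that, for typical $l,m$,
$$b_l\le e^{|m-l|/(20G)}b_m. \tag{3.4}$$
For an integer $m\le l_+$, call a run $I$ *$m$-clear* if it contains at most $2e^{-(m-l)/G}b_l|I|$ founders of each typical size $l\le m$. Let $U_m$ be the union of the $m$-clear runs. These sets decrease with $m$. By (3.3), every run is $m$-clear when $m\le l_-$.

For a block $\beta$, let $h(\beta)$ be the largest $m$ with $\beta\subseteq U_m$. The lemma shows that founders are seldom much smaller than $h(\beta)$, while strengths are seldom much larger.

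**Lemma 6.** *(a) For typical $l\le m$, the set $U_m$ contains at most $4e^{-(m-l)/G}b_l|U_m|$ founders of size $l$.*

*(b) For typical $m$ and integer $k\ge1$, the set $U_{m-Gk}$ contains at most $Ce^{-k/2}b_m|U_{m-Gk}|$ founders of size below $m-2Gk$.*

*(c) There is a constant $K_0$ such that, if $K\ge K_0$ is an integer and $a_m\le e^{K/4}b_m$, the number of regular nodes of strength $m$ founded outside $U_{m-GK}$ is at most*
$$Cb_m\sum_{k>K}e^{-k/2}|U_{m-Gk}|.$$

*Proof.* Part (a) follows from the covering fact. Part (b) follows by summing (a) over $l$ and using (3.4).

For (c), consider a node of strength $m$ whose founders have intersection $V$. Let $I_k$ be the run that starts with its block and has $\lceil e^{-C_2k}w(|V|,m)/B\rceil$ blocks. This run exists because the node is timely. The *index* of the node is the least $k\ge K$ for which $I_k$ is $(m-Gk)$-clear. A node of index $K$ is founded in $U_{m-GK}$.

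Fix $k\ge K$ and consider the nodes of index $k+1$. If any exist, then $m-Gk>l_-$, so $k\le\eta M$ and $|I_k|=e^{(R_1+O(\eta))M}$. Put $U=U_{m-G(k+1)}$. It suffices to bound the number of these nodes by $Ce^{-k/2}b_m|U|$.

Their runs $I_{k+1}$ lie in $U$. Each $I_k$ has the same starting point as $I_{k+1}$ and is at most $2e^{C_2}$ times as long. Extending every maximal run of $U$ to the right by a bounded multiple of its length therefore covers the union $\Omega$ of the runs $I_k$. Hence $|\Omega|\le C|U|$.

By (b), we may discard the nodes having a founder of size below $m-4Gk$. Every founder $X$ of a remaining node satisfies, by (3.4),
$$a_{|X|}\le a_m+4Gk\,e^{k/5}b_m\le e^{k/2}b_m \tag{3.5}$$
if $K_0$ is large. These nodes thus give a $(k,m)$-family in $\Omega$. By Lemma 3(a), with closers as partners, at most $Ce^{-k}b_m|U|$ of them are closed within $I_k$.

For each of the other nodes, $I_k$ is not $(m-Gk)$-clear. So there is a typical $l\le m-Gk$ such that $I_k$ contains more than $2e^{-k'}b_l|I_k|$ founders of size $l$, where
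$$k'=\lceil(m-l)/G\rceil\in[k,\eta M].$$
Fix $l$. We check the hypotheses of Lemma 3(b) with parameters $k',l$, taking $\mathcal B$ to be the size-$l$ founders and $I$ to be $I_k$ without its first block.

- By (3.4) and (3.5), the groups form a $(k',l)$-family in $\Omega$.
- The deleted block has at most $2b_lB\le e^{-k'}b_l|I_k|$ members of $\mathcal B$, so at least $e^{-k'}b_l|I|$ remain.
- By Lemma 5(b), no member of $\mathcal B$ in $I$ accepts $V$.
- The length $|I|$ depends only on $|V|$. By Lemma 1(b), the inequality $m-l\ge Gk'/2$, and the choice of $G$,
$$|I|\ge c\,e^{-C_2k+c_0(m-l)}w(|V|,l)\ge e^{C_3k'}w(|V|,l).$$

There are therefore at most $Ce^{-k'}b_l|U|$ nodes for this $l$. Summing over $l\le m-Gk$ with (3.4) gives at most $Ce^{-k/2}b_m|U|$. □

We can now state the theorem. Put $r=\kappa/(\kappa+1)$.

**Theorem 1.** *Assume A1–A5, and let $p,\rho\in(0,1)$ satisfy $p^\kappa<\rho<p^{\kappa-1}$. Present the random list of Section 2 repeatedly, in any orders independent of its patterns. There are positive constants $c,C$, depending only on $p,\rho,R$, such that the following statements hold whp.*

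**T1:** *If $R<R_1$, then $W_1\le Ne^{-cM}$.*

**T2:** *If $R_1<R<R_2$, then for every $t\ge0$,*
$$\Big|\frac{W_t}N-r^t\Big|\le\frac{C\log M}{\sqrt M}.$$

**T3:** *Let $R_1<R<R_2$. For every $l$ with $C\sqrt{M\log M}\le l-pM\le cM$, put $z=(l-pM)^2/M$. The list contains size-$l$ patterns, and all but a fraction $e^{-cz}$ of them satisfy $cz\le\tau\le Cz$.*

**T4:** *If $R_1<R<R_2$, the number of presentations needed to learn the whole list lies between $cM$ and $M-1$.*

**Proof of T1.** The final template of a regular node has size at least $(p^\kappa-\eta)M\ge\rho l_+$, so every member is retained. By Lemma 5(a), every ordinary pattern has $\tau=1$. Lemma 4 gives T1.

**Proof of T2.** Let $n_t$ be the number of regular nodes committed in presentation $t$, and let $Z_t$ be the number of their founders that are retained. By Lemmas 4 and 5(a), up to negligible errors,
$$(\kappa+1)n_t=W_{t-1},\qquad W_t=\kappa n_t-Z_t. \tag{3.6}$$
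Thus $W_t=rW_{t-1}-Z_t$ up to a negligible error. In particular, for some $\varepsilon>0$ and all $t$,
$$W_t\le N(r^t+e^{-\varepsilon M}). \tag{3.7}$$
Since $r<1$, it suffices to show that $Z_t\le CN\log M/\sqrt M$.

Put $m_*=pM-\sqrt{M\log M}$. For $m_*\le m\le pM+1$ we have $b_m\ge M^{-C}$, and for larger typical $m$ we have $a_m\le Mb_m$. We can therefore choose $K=O(\log M)$ so that $e^{-K/2}\le1/M$ and Lemma 6(c) applies to all typical $m\ge m_*$. We discard three sets of founders, each of cardinality $O(N/M)$.

- Those of size below $m_*$, by Hoeffding's inequality and (3.3).
- Those whose node has strength $m\ge m_*$ and is founded outside $U_{m-GK}$, by Lemma 6(c).
- Those of size $l\le h(\beta)-GK$, where $\beta$ is their block. They lie in $U_{l+GK}$, so Lemma 6(a) bounds their number by $4e^{-K}N$.

Any other retained founder has size within $GK$ of $h(\beta)$, because its size is at most the strength of its node. Since $\max_lb_l\le C/\sqrt M$, (3.3) bounds the number of these founders by $CKN/\sqrt M$. This proves T2.

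**Proof of T3.** Write $d=l-pM$ and $\theta=d/M$, and assume $\theta\le\theta_0$ for a sufficiently small constant $\theta_0\le\eta$. Since $z=\theta^2M$ is at least a large multiple of $\log M$, we have $b_l\ge e^{-Cz}$. By (3.3) there are at least $b_lN/3$ patterns of size $l$. For small $\theta_0$, the negligible quantities above are at most $e^{-z}b_lN$. Taking $t$ to be a large multiple of $z$ in (3.7) proves the upper bound on $\tau$.

For the lower bound we show that a weighted count of the learned patterns can at most double in each presentation. Put
$$m_0=\lceil pM+d/2\rceil,\qquad K=\lceil8\log(1/\theta)\rceil.$$
Then $K\ge K_0$, $\theta GK\le1$, and $2GK\le d/4$. The ratio of consecutive binomial probabilities gives
$$a_m\le Cb_m/\theta\quad(m\ge pM+d/4),\qquad b_{m+1}\ge e^{-C\theta}b_m\quad(m\le l). \tag{3.8}$$
In particular, Lemma 6(c) applies with this $K$ to every typical $m\ge m_0$.

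Let $\lambda\in[\theta^2,\theta]$ be a parameter. The constants below do not depend on it. Let $\bar m$ be the point of $[m_0,l]$ nearest to $m$, and define
$$\phi(m)=e^{\lambda(\bar m-m_0)},\qquad \psi(m)=\begin{cases}\phi(m)/b_{\bar m},&m\ge m_0,\\0,&m<m_0.\end{cases}$$
Both functions are nondecreasing. With $h$ and $U_m$ referring to presentation $t$, put
$$\Phi_t=\frac1N\sum_{\substack{X\text{ ordinary}\\ \tau(X)\le t}}\psi(|X|),\qquad \Psi_t=\frac BN\sum_\beta\phi(h(\beta)).$$

For every integer $j\ge0$,
$$\sum_{m=m_0}^{l_+}\psi(m)b_m|U_{m-j}|\le\frac C\lambda e^{\lambda j}N\Psi_t. \tag{3.9}$$
To see this, fix a block and write $h=h(\beta)$. The block contributes only to terms with $m\le h+j$. For those with $m\le l$, the coefficients $\psi(m)b_m$ form a geometric sum bounded by $2\phi(h+j)/\lambda$. For those with $m>l$, they sum to at most $C\phi(h+j)/\theta$, by (3.8). Finally, $\phi(h+j)\le e^{\lambda j}\phi(h)$.

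*Step 1. We show that $\Phi_t-\Phi_{t-1}\le C\Psi_t/\theta$.*

A node of strength $m$ retains at most $\kappa+1$ patterns, each of size at most $m$. It suffices to bound the sum of $\psi(m)$ over the regular nodes of presentation $t$ with strength $m\ge m_0$.

By Lemma 6(c) and (3.9), the nodes founded outside $U_{m-GK}$ contribute at most
$$\frac C\lambda\sum_{k>K}e^{-k/2+\lambda Gk}N\Psi_t\le\frac{Ce^{-K/4}}\lambda N\Psi_t\le CN\Psi_t,$$
since $e^{-K/4}\le\theta^2\le\lambda$.

Any other node is founded in a block with $h\ge m-GK\ge m_0-GK$. That block lies in $U_{\bar h-GK}$. By (3.8) and $\theta GK\le1$,
$$\psi(m)\le\psi(h+GK)\le C\psi(\bar h)=C\phi(h)/b_{\bar h}.$$
There are two cases.

(a) The first founder has size at least $\bar h-2GK$. By (3.3) and (3.8), a block contains at most $CBb_{\bar h}/\theta$ such founders. These nodes contribute at most $CN\Psi_t/\theta$.

(b) The first founder is smaller. By Lemma 6(b), there are at most $Ce^{-K/2}b_j|U_{j-GK}|$ such nodes with $\bar h=j$. By (3.9), they contribute in total at most $Ce^{-K/2}N\Psi_t/\lambda\le CN\Psi_t$.

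This completes Step 1.

*Step 2. We show that $\Psi_t\le C(1+\lambda\Phi_t)$.*

Let $y_m$ be the number of size-$m$ patterns that are exceptional or have $\tau\le t$. By Lemma 5(a), every other size-$m$ pattern is a founder in presentation $t$.

Let $m_0\le m\le l-3G$. By (3.3), the set $U_{m+3G}$ contains at least $b_m|U_{m+3G}|/2$ patterns of size $m$. By Lemma 6(a), at most $4e^{-3}b_m|U_{m+3G}|$ of them are founders. Since $4e^{-3}<1/4$,
$$|U_{m+3G}|\le4y_m/b_m.$$
Using $\phi(j)-\phi(j-1)\le\lambda\phi(j)$, we obtain
$$\Psi_t\le e^{3G\lambda}+\frac\lambda N\sum_{j=m_0+3G+1}^{l}\phi(j)|U_j|\le C+\frac{C\lambda}N\sum_{m=m_0}^{l}\psi(m)y_m.$$
The ordinary patterns contribute at most $N\Phi_t$ to the last sum. The exceptional ones contribute at most $\psi(l)Ne^{-\varepsilon M}\le Ne^{C\theta^2M-\varepsilon M}\le N$ for small $\theta_0$. This completes Step 2.

*Step 3. We combine the two bounds.*

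There is a constant $C_4\ge1$ such that
$$\Phi_t-\Phi_{t-1}\le\frac{C_4}\theta(1+\lambda\Phi_t).$$
Choose $\lambda=\theta/(2C_4)$, which lies in $[\theta^2,\theta]$ for small $\theta_0$. Then $1+\lambda\Phi_t\le2(1+\lambda\Phi_{t-1})$. Since $\Phi_0=0$, it follows that $\lambda\Phi_t\le2^t$.

The number of ordinary size-$l$ patterns with $\tau\le t$ is therefore at most
$$\frac{N\Phi_t}{\psi(l)}\le b_lN\,\frac{2^t}\lambda\,e^{-\lambda(d/2-1)}.$$
Here $\lambda d=z/(2C_4)$ and $1/\lambda\le M$, while $z$ is at least a large multiple of $\log M$. If $t$ is at most a small multiple of $z$, the right side is at most $e^{-cz}b_lN$. Adding the exceptional patterns and adjusting the constants proves T3.

**Proof of T4.** Apply T3 with $l-pM$ a small fixed multiple of $M$. Then $z$ is proportional to $M$, so some pattern has $\tau\ge cM$. The upper bound is that of Georgiopoulos et al. (1990), recalled in Section 2. □

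The proof yields further properties of learning. They hold whp under the hypotheses of Theorem 1.

**P1:** The mean learning time is $1+o(1)$ if $R<R_1$, and $\kappa+1+o(1)$ if $R_1<R<R_2$.

**P2:** If $R<R_1$, the network commits $(1+o(1))N/\kappa$ nodes in all.

**P3:** If $R_1<R<R_2$, it has committed $(1-r^t+o(1))N$ nodes after $t$ presentations, and $(1+o(1))N$ nodes when learning ends.

For P1, the mean is $\sum_{t<M}W_t/N$, and we use T1, or T2 together with (3.7). For P2, each ordinary pattern founds exactly one regular node, and a negligible number of nodes are irregular or have exceptional founders. For P3, sum the first identity in (3.6), again using T2 and (3.7).

## 4 Conclusion

Under A1–A5, and for vigilances in $(0,1)$ that are not powers of $p$, learning of a random list changes abruptly at the rate $R_1$. Below it, one presentation learns almost everything. Between $R_1$ and $R_2$, the unlearned fraction decays geometrically with ratio $\kappa/(\kappa+1)$, and complete stabilization takes as long as in the worst case, up to a constant factor. In that range repetition also undoes the compression achieved at first: the number of nodes grows from about $N/(\kappa+1)$ to about $N$. The cause is the variation in pattern size, since a list of equal-size patterns is learned in one presentation (Georgiopoulos et al. 1991).

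The results are asymptotic, and the constants in T3 and T4 have not been optimized. The analysis does not cover large $L$, vigilances equal to a power of $p$, the critical rate $R_1$, or rates $R\ge R_2$. At the last of these, our argument that a final template serves only its own members no longer applies.
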